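# Existence and Non-Existence of Data-Free Canonical Scales for the h-Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The h-likelihood was introduced so that one maximization of a joint density would estimate the fixed unknowns and predict the random unknowns. This calls for a canonical scale of the random unknowns. Few such scales are known, and recent constructions let the scale depend on the responses. This paper studies when that dependence can be avoided.

First, consider a hierarchical generalized linear model with canonical link, whose random effects have a positive continuous density on a product of intervals and a finite conditional mean. For every design and sample size, there is a scale free of the responses on which joint maximization gives exactly the marginal likelihood and the best unbiased predictor.

Second, consider random intercept models with a smooth response density, mild tail conditions, an unknown variance component, and a separate fixed effect for each of at least seven occasions. A canonical scale free of the responses exists if and only if the response follows an exponential family whose natural parameter is the linear predictor or an exponential of it. The logit is thus the only binary link that qualifies.

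Third, for every other smooth response model with at least ten occasions, no regular cluster-wise penalty free of the responses makes joint maximization asymptotically efficient at all parameter values.

The scale is defined through an integral, and no computational saving is claimed.

## 1 Introduction

For fixed unknowns, one function supplies both an estimator and its precision: the likelihood gives the maximum likelihood estimator (MLE) through its mode and a variance estimator through its curvature. Henderson et al. (1959) obtained a similar procedure for random unknowns in linear mixed models (LMMs) with known variances, by maximizing the joint density of the responses and the random effects. Lee and Nelder (1996) proposed the h-likelihood to carry this procedure over to hierarchical generalized linear models (HGLMs).

The obstacle is that a joint density changes by a Jacobian when the random unknowns are transformed. On a poor scale, joint maximization gives useless estimates (Bayarri et al., 1988), and methods built on the usual scale are biased for small clusters (Breslow and Lin, 1995). A scale is called canonical if maximizing out the random unknowns returns the marginal likelihood (Lee et al., 2017). Lee and Nelder (2009, Section 4.3) stated that such a scale does not exist in general, and worked with a weak canonical scale and Laplace adjustments. Firth (2006) and Meng (2009) examined the resulting difficulties.

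Lee and Lee (2023b) recover the MLE by adding a modification term $a(\theta;y)$ to the log joint density, which they interpret as a change of scale depending on the responses. Their function is then no longer the joint density of a data-generating hierarchy. In general, its mode is the best unbiased predictor (BUP) only asymptotically, as the clusters grow. The original question therefore remains: **for which models can a genuine joint density be maximized to give the MLE and the BUP?**

We show that this is possible in canonical-link HGLMs under mild conditions on the random effects, including binary models with crossed or correlated effects. We then prove converses. In regular random intercept models with enough occasions, exactly two types of response model admit a canonical scale. For the others, even asymptotic efficiency is out of reach of regular penalties.

In Section 2, we define the problem and review earlier work. In Section 3, we construct the exact h-likelihood. In Section 4, we characterize the response models that admit a canonical scale and prove inefficiency for the rest, followed by concluding remarks in Section 5. The proofs are collected in the Appendix.

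## 2 Backgrounds

### 2.1 Scales of random unknowns

Let $f_\theta(y,u)$ be the joint density of the responses $y$ and the random unknowns $u\in\Omega$, where $\Omega\subseteq\mathbb R^n$ is a product of open intervals. We assume that it is positive, continuous and integrable in $u$ for every $\theta$ and $y$. Write $\ell(\theta;y)=\log f_\theta(y)$.

A *scale* is a family of homeomorphisms $v=g_\theta(u)$ from $\Omega$ onto open subsets of $\mathbb R^n$ with positive continuous Jacobians $J_\theta$. This means that $g_\theta(B)$ has volume $\int_BJ_\theta(u)\,du$ for every Borel set $B$. Throughout, a scale is *data-free*: it may depend on $\theta$ and on the design, but not on $y$. Dependence on $\theta$ is already needed in LMMs. The log joint density of $(y,v)$, evaluated at $v=g_\theta(u)$, is
$$
h(\theta,u)=\log f_\theta(y,u)-\log J_\theta(u). \tag{1}
$$
Its joint maximizer is the maximum h-likelihood estimator (MHLE).

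**Definition.** A scale is *canonical* if there is a function $k$, free of $\theta$, such that
$$
\max_u h(\theta,u)=\ell(\theta;y)+k(y)\qquad\text{for all }\theta\text{ and }y. \tag{2}
$$
It is *exact* if $k=0$.

Condition (2) is that of Lee et al. (2017); see also Han et al. (2022, Definition 3.1). Our converses apply to the larger class of criteria
$$
h(\theta,u)=\log f_\theta(y\mid u)+w_\theta(u), \tag{3}
$$
where the *penalty* $w_\theta$ is any real function not involving $y$.

### 2.2 Related approaches

Data-free canonical scales are known for LMMs (Han et al., 2022; Lee and Lee, 2023a) and for special cases such as the example of Bayarri et al. (1988). Han et al. (2022) give a general existence theorem in a framework where the transformation may involve the observed data. For the Poisson-gamma HGLM with unknown variance component, Lee and Lee (2023b) already use a scale depending on the counts.

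Section 3 rests on the classical duality between a cumulant function and its convex conjugate (Barndorff-Nielsen, 1978; Wainwright and Jordan, 2008). In signal processing, Gribonval (2011) and Gribonval and Nikolova (2021) showed that posterior means are penalized estimators under Gaussian and certain other noise models. Darbon and Langlois (2021) also treat the marginal density under Gaussian noise. What Section 3 adds is that the dual penalty is realized by a change of variable, so that it solves the canonical scale problem. Zhang (2024a,b) pursues the MLE and the posterior moments through different optimization problems, which are not used here.

The conclusions of Section 4 resemble characterizations by sufficiency, such as that of the Rasch model by Andersen (1977). However, no sufficient statistic is assumed, since the mode may depend on $\theta$ and $y$ in any way. We know of no earlier converse for the canonical scale.

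### 2.3 Motivation of the envelope scale

By (1), $h(\theta,u)-\ell(\theta;y)=\log\{f_\theta(u\mid y)/J_\theta(u)\}$. The modification of Lee and Lee (2023b) divides the predictive density $f_\theta(u\mid y)$ by its maximum over $u$, which leaves a function of the data. We divide instead by its supremum over $y$,
$$
\bar f_\theta(u)=\sup_y f_\theta(u\mid y),
$$
which leaves a function of $u$ and can serve as a Jacobian. This is the envelope of Shtarkov (1987), with the data in the role of the parameter.

**Lemma 1.** *(a) Every positive continuous function on $\Omega$ is the Jacobian of a scale.*

*(b) Suppose that $\bar f_\theta$ is finite and continuous for every $\theta$. An exact scale exists if and only if, for every $\theta$ and $y$, the density $f_\theta(\cdot\mid y)$ equals $\bar f_\theta$ at some point. In that case $J_\theta=\bar f_\theta$ gives an exact scale.*

## 3 Exact h-likelihood

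Suppose that
$$
f_\theta(y,u)=\exp\{\kappa_\theta(y)+s_\theta(y)^\top u\}\,q_\theta(u). \tag{4}
$$
An HGLM with canonical link, cumulant function $b$, dispersion $\phi$ and linear predictor $\eta=X\beta+Zu$ has this form, with
$$
s_\theta(y)=Z^\top y/\phi,\qquad q_\theta(u)=f_\theta(u)\exp\Big\{-\sum_j b(\eta_j)/\phi\Big\}.
$$
There is no restriction on $Z$ or on the dependence among the random effects. The term $X\beta$ may be replaced by any function of covariates and parameters, such as a neural network. Define
$$
K_\theta(s)=\log\int_\Omega e^{s^\top u}q_\theta(u)\,du,\qquad K_\theta^*(u)=\sup_{s\in\mathbb R^n}\{s^\top u-K_\theta(s)\},
$$
and
$$
J_\theta(u)=q_\theta(u)\exp\{K_\theta^*(u)\}. \tag{5}
$$
This is the envelope of the predictive densities when the statistic $s_\theta(y)$ is allowed to take any value at which $K_\theta$ is finite.

**Theorem 2.** *Assume (4) and $\mathrm E_\theta(\|u\|\mid y)<\infty$ for all $\theta$ and $y$.*

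*(a) The function (5) is the Jacobian of an exact scale. The h-likelihood*
$$
h(\theta,u)=\kappa_\theta(y)+s_\theta(y)^\top u-K^*_\theta(u)
$$
*is concave in $u$ and attains its maximum $\ell(\theta;y)$ at the BUP $\tilde u=\mathrm E_\theta(u\mid y)$.*

*(b) If $K_\theta$ is finite near $s_\theta(y)$, the maximizer is unique and*
$$
\{-\nabla_u^2h(\theta,\tilde u)\}^{-1}=\mathrm{Var}_\theta(u\mid y).
$$

*(c) Suppose in addition that $\kappa_\theta(y)$, $s_\theta(y)$ and $K_\theta(s)$ are locally twice continuously differentiable in $(\theta,s)$, and that $V=\{-\nabla^2_\theta\ell\}^{-1}$ exists. Then, with $\dot u=\partial\tilde u/\partial\theta^\top$,*
$$
\{-\nabla^2_{\theta,u}h(\theta,\tilde u)\}^{-1}=
\begin{bmatrix}V&V\dot u^\top\\ \dot uV&\mathrm{Var}_\theta(u\mid y)+\dot uV\dot u^\top\end{bmatrix}.
$$

*(d) If the range of $s_\theta(\cdot)$ is open, then on every exact scale the maximizer is $\mathrm E_\theta(u\mid y)$, and the Jacobian agrees with (5) at that point.*

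Thus the MHLE consists of the MLE $\hat\theta$ of all fixed parameters and the predictor $\mathrm E_{\hat\theta}(u\mid y)$, whatever the cluster sizes. The last block in (c) has the form of the prediction variance of Booth and Hobert (1998), with the exact conditional variance as its first term. Part (d) shows that, when the statistic is continuous in this sense, recovering the likelihood exactly forces the mode to be the BUP.

For a canonical-link model with $u\sim N(0,\Sigma)$, convexity of $b$ makes $K_\theta$ finite everywhere, so (a) and (b) always apply. Taking $s=-\nabla\log q_\theta(u)$ in the supremum gives $J_\theta(u)\ge\det(2\pi\Sigma)^{-1/2}$. The scale constructed in Section A.1 therefore maps onto $\mathbb R^n$, and the support of $v$ is free of $\theta$.

**Example 1 (LMM).** The predictive densities are normal with a common variance, so (5) is the constant $\det\{2\pi\mathrm{Var}_\theta(u\mid y)\}^{-1/2}$. Up to a numerical factor, this is the Jacobian of the known linear canonical scale. ∎

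**Example 2 (Poisson-gamma HGLM).** Let $y_{ij}\mid u_i$ be Poisson with mean $\exp(x_{ij}^\top\beta+u_i)$, where the $e^{u_i}$ are independent $\mathrm{Gamma}(\alpha,\alpha)$ variables. Put
$$
z_i=u_i+\log\Big\{\alpha+\sum_j\exp(x_{ij}^\top\beta)\Big\}.
$$
Given $y$, the density of $z_i$ is $\exp(az-e^z)/\Gamma(a)$ with $a=y_{i+}+\alpha$. Hence
$$
v_i=\int_0^{z_i}\sup_{a>0}\frac{\exp(az-e^z)}{\Gamma(a)}\,dz
$$
is an exact scale. One fixed function of one variable serves for all designs, parameters and counts, and joint maximization gives the MLE of $\alpha$ as well as $\beta$. ∎

**Example 3 (Bayarri et al., 1988).** Let $u$ be exponential with rate $\theta$, and let $y_1,\dots,y_m$ be conditionally independent exponentials with rate $u$. Then
$$
J_\theta(u)=\sup_{a>0}\frac{a^{m+1}u^me^{-au}}{m!}\propto\frac1u.
$$
Formula (5) thus derives the scale $\log u$ used by Lee and Nelder (2009), and explains why its mode gives $\mathrm E(u\mid y)$. ∎

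## 4 Models without a canonical scale

### 4.1 Characterization of the response model

Let $p(y\mid\eta)$, $\eta\in\mathbb R$, be a family of densities on an arbitrary sample space $\mathcal Y$. The response may be discrete, continuous or censored. We use two regularity conditions.

- **(R1)** For each $y$, the function $p(y\mid\cdot)$ is positive and bounded, with bounded derivatives of every order.
- **(R2)** For any two outcomes $y,y'$, the derivative of $\log\{p(y'\mid\eta)/p(y\mid\eta)\}$ has limits in $[-\infty,\infty]$ as $\eta\to\pm\infty$.

Consider the random intercept model with conditionally independent responses
$$
y_{ij}\mid u\sim p(\cdot\mid\beta_j+u_i),\qquad u_i=\sqrt\lambda\,\varepsilon_i,\qquad i=1,\dots,n,\quad j=1,\dots,m, \tag{6}
$$
where $\theta=(\beta,\lambda)\in\mathbb R^m\times(0,\infty)$. The $\varepsilon_i$ are independent, with a known positive continuous density on $\mathbb R$ that has mean 0, variance 1 and an everywhere finite moment generating function. The normal density is the main case.

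**Theorem 3.** *Assume R1 and R2, and let $m\ge7$ and $n\ge1$. For model (6), the following are equivalent.*

*(a) Some penalty (3) satisfies (2).*

*(b) A canonical scale exists.*

*(c) An exact scale exists.*

*(d) There are functions $T$, $b$ and $\kappa$ such that*
$$
\log p(y\mid\eta)=T(y)\psi(\eta)-b(\eta)+\kappa(y), \tag{7}
$$
*where $\psi(\eta)=\eta$ or $\psi(\eta)=e^{c\eta}$ for some $c\ne0$.*

The penalty in (a) need not be continuous, and its mode need not be unique. The case $\psi(\eta)=e^{c\eta}$ includes normal, gamma and inverse Gaussian responses with the log link. This case does not survive the introduction of random slopes.

**Corollary 4.** *Assume R1 and R2. A canonical scale exists for every design $\eta=X\beta+Zu$, with $u\sim N(0,\lambda I)$ and $(\beta,\lambda)$ unknown, if and only if (7) holds with $\psi(\eta)=\eta$.*

**Example 4.** Under (7), the derivative of every log-likelihood ratio has the form $\gamma e^{c\eta}$, which is easy to check.

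- For binary data with success probability $F(\eta)$ increasing from 0 to 1, the function $\operatorname{logit}F$ is unbounded in both directions. Hence $c=0$ and the link is the logit, up to an affine change of $\eta$. The probit and complementary log-log links are excluded.
- For the negative binomial model with log link, the cumulative logit model with three or more categories, and Student-$t$ errors, some derivative is bounded and nonconstant. These are excluded.
- For proportional hazards with cumulative baseline hazard $H$, compare an event at time $t$ with a censoring at time $t'$, where $H(t)\ne H(t')$. The derivative is $1-\{H(t)-H(t')\}e^\eta$, so the censored log-normal frailty model is excluded.

All these models satisfy R1 and R2. Further parameters, such as thresholds, are held fixed here; freeing them only makes (2) harder to satisfy. ∎

### 4.2 Asymptotic inefficiency of MHLEs

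One might hope that a good penalty gives an efficient estimator without reproducing the likelihood. Apply one penalty $w_\theta(u_i)$ to each cluster in (6). For a single cluster $y\in\mathcal Y^m$, put
$$
M(\theta;y)=\max_{u\in\mathbb R}\{\log f_\theta(y\mid u)+w_\theta(u)\}.
$$
Call the penalty *regular* if it is continuously differentiable in $(\theta,u)$ and, for every $y$, the maximizer is unique and differentiable in $\theta$.

The MHLE of $\theta$ maximizes $\sum_iM(\theta;y_i)$. Let $n\to\infty$ with $m$ fixed. Under the usual conditions for consistent M-estimators, its influence function is $-\{\mathrm E\nabla^2_\theta M\}^{-1}\nabla_\theta M$. Asymptotic efficiency requires this to equal the influence function of the MLE (van der Vaart, 1998, Chapters 5 and 8). We therefore call the penalty *efficient* if
$$
\nabla_\theta\ell(\theta;y)=A(\theta)\,\nabla_\theta M(\theta;y)\qquad\text{for all }\theta\text{ and }y \tag{8}
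$$
for some locally bounded matrix function $A$. For continuous responses with full support, the almost sure identity extends to every $y$ when both sides are continuous in $y$.

**Theorem 5.** *Assume R1 and let $m\ge10$. If model (6) admits a regular efficient penalty, then the response model has the form (7), and an exact scale exists.*

There is thus no intermediate case. Either a data-free scale recovers the entire likelihood in every finite sample, or every regular data-free penalty fails to be efficient. In particular, all the excluded models of Example 4 fall in the second class.

### 4.3 Limitation of the converses

We do not claim that the bounds 7 and 10 are the smallest possible. Some replication is necessary in Theorem 3, as the next example shows.

**Example 5 (Logistic errors with $m=1$).** Let $y_i=\beta+u_i+e_i$ with independent standard logistic errors, and let $u$ have any positive continuous joint density on $\mathbb R^n$. The response model is not of the form (7). Fix $y$ and put $Q_i(u)=1/\{1+\exp(y_i-\beta-u_i)\}$. For any $d\in\mathbb R^n$,
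$$
R(u)=\log\frac{f_\theta(y+d\mid u)}{f_\theta(y\mid u)}=\sum_i\big[d_i-2\log\{Q_i+e^{d_i}(1-Q_i)\}\big]
$$
is convex in $Q$. This is the cross-curvature property of Figalli et al. (2011). Define $\tilde u$ by $Q(\tilde u)=\mathrm E(Q\mid y)$. Two applications of Jensen's inequality give
$$
\log\frac{f_\theta(y+d)}{f_\theta(y)}=\log\mathrm E(e^R\mid y)\ge \mathrm E(R\mid y)\ge R(\tilde u).
$$
Hence $f_\theta(\tilde u\mid y)=\bar f_\theta(\tilde u)$. The function $\log f_\theta(y\mid u)$ is Lipschitz in $u$ uniformly in $y$, and each predictive density integrates to one, so the envelope is finite and continuous. By Lemma 1, an exact scale exists. ∎

The converses also concern the stated hierarchy, rather than only its marginal distribution. For example, a negative binomial mixed model can be rewritten as a Poisson HGLM with an additional gamma effect for each observation. Theorem 2 applies to that larger vector of random unknowns.

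## 5 Conclusion

For canonical-link HGLMs satisfying the conditions of Theorem 2, the original aim of the h-likelihood is attained exactly. An ordinary joint density, on a scale that does not involve the responses, gives the MLE and the BUP through its mode and the conditional variance through its curvature. Theorems 3 and 5 locate the boundary of this approach in random intercept models. Beyond it, data-dependent modifications such as those of Lee and Lee (2023b) cannot be replaced by a better choice of scale.

The construction moves the integration into the function $K_\theta$ and does not remove it. Since $K^*_\theta$ is free of the responses, it can be approximated before they are observed. Doing so efficiently for large crossed designs remains open.

## Appendix: Proofs

### A.1 Proof of Lemma 1

(a) Fix $t_0$ in the first factor of $\Omega$ and put
$$
g(u)=\Big(\int_{t_0}^{u_1}J(t,u_2,\dots,u_n)\,dt,\ u_2,\dots,u_n\Big).
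$$
This map is continuous and injective, so it is a homeomorphism onto an open set by invariance of domain. A change of variable in the first coordinate and Fubini's theorem show that its Jacobian is $J$. If $J$ is a product of functions of single coordinates, each coordinate may instead be transformed separately.

(b) A scale is exact precisely when, for every $\theta$ and $y$, we have $f_\theta(\cdot\mid y)\le J_\theta$ with equality somewhere. In that case $f_\theta(\cdot\mid y)\le\bar f_\theta\le J_\theta$, which gives necessity. For sufficiency, apply (a) to $\bar f_\theta$. ∎

### A.2 Proof of Theorem 2

We omit $\theta$ and write $s=s(y)$, so that $\ell=\kappa(y)+K(s)$.

(a) Given $u\in\Omega$, choose a closed ball $B\subset\Omega$ centred at $u$, on which $q\ge q_0>0$. By Jensen's inequality, for every $t\in\mathbb R^n$,
$$
e^{K(t)-t^\top u}\ge q_0\int_Be^{t^\top(z-u)}dz\ge q_0\operatorname{vol}(B).
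$$
Hence $K^*(u)<\infty$. Also $K^*(u)\ge s^\top u-K(s)>-\infty$. A finite convex function on an open convex set is continuous, so (5) is a Jacobian by Lemma 1. The formula for $h$ follows from (1), and the last inequality says that $h\le\ell$.

The mean $\tilde u$ lies in $\Omega$, and for every $t$,
$$
K(t)-K(s)=\log\mathrm E\{e^{(t-s)^\top u}\mid y\}\ge(t-s)^\top\tilde u.
$$
Thus $K^*(\tilde u)=s^\top\tilde u-K(s)$, that is, $h(\theta,\tilde u)=\ell$.

(b) Near $s$, the function $K$ is smooth, with $\nabla K(s)=\tilde u$ and $\nabla^2K(s)=\mathrm{Var}(u\mid y)$ positive definite. If $u$ maximizes $h$, then $t\mapsto t^\top u-K(t)$ is maximal at $s$, so $u=\tilde u$. By the inverse function theorem, $\nabla K(t)=u$ has a smooth solution $t(u)$ for $u$ near $\tilde u$, and by concavity this solution attains the supremum defining $K^*(u)$. Hence $\nabla K^*(u)=t(u)$ and $\nabla^2K^*(\tilde u)=\{\nabla^2K(s)\}^{-1}$.

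(c) The solution $t(\theta,u)$ is continuously differentiable. So are $\nabla_uK^*=t$ and $\nabla_\theta K^*=-(\nabla_\theta K)(t)$, and therefore $h$ is twice continuously differentiable near $(\theta,\tilde u)$. Let $I=-\nabla^2h$. Differentiating the identities $\nabla_uh(\theta,\tilde u)=0$ and $h(\theta,\tilde u)=\ell$ gives
$$
\dot u=-I_{uu}^{-1}I_{u\theta},\qquad V^{-1}=I_{\theta\theta}-I_{\theta u}I_{uu}^{-1}I_{u\theta}.
$$
Block inversion and (b) give the result.

(d) Let $J'$ be the Jacobian of an exact scale and let $u_y$ be a maximizer. Then
$$
f(u_y\mid y')\le J'(u_y)=f(u_y\mid y)\qquad\text{for every }y'.
$$
So $s$ maximizes $t^\top u_y-K(t)$ over the open range of $s(\cdot)$, on which $K$ is finite. Hence $u_y=\nabla K(s)=\tilde u$, and $J'(\tilde u)=f(\tilde u\mid y)=J(\tilde u)$. ∎

### A.3 Preliminaries for Theorems 3 and 5

Fix two outcomes in $\mathcal Y$, label them 0 and 1, and put
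$$
r(x)=\log p(1\mid x)-\log p(0\mid x).
$$
We work in one cluster, with response vectors whose entries are these two outcomes. Unlisted entries of $y$ and $\beta$ are 0. Write
$$
\Lambda_y(u)=\sum_j\log p(y_j\mid\beta_j+u),\qquad \ell_y=\log\mathrm E\,e^{\Lambda_y(\sqrt\lambda\varepsilon)},\qquad \mathrm E_y=\mathrm E_\theta(\,\cdot\mid y).
$$
Changing $y_j$ from 0 to 1 adds $r(\beta_j+u)$ to $\Lambda_y$.

**Smoothness.** Let $\mathcal B$ be the class of bounded functions with bounded derivatives of every order. By R1, $e^{\Lambda_y}\in\mathcal B$. If $y$ has a 1 and a 0 at two positions with the same intercept $x$, then $e^{\Lambda_y}r'(x+\cdot)\in\mathcal B$ as well, because
$$
p(1\mid\cdot)\,p(0\mid\cdot)\,r'=p'(1\mid\cdot)\,p(0\mid\cdot)-p(1\mid\cdot)\,p'(0\mid\cdot).
$$
This justifies the differentiations under the expectation below. For $F\in\mathcal B$, the condition $\mathrm E\varepsilon=0$ gives
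$$
\partial_\lambda\mathrm EF(\mu+\sqrt\lambda\varepsilon)=\tfrac12\mathrm E\Big[\varepsilon^2\int_0^1F''(\mu+z\sqrt\lambda\varepsilon)\,dz\Big].
$$
So $\mathrm EF(\mu+\sqrt\lambda\varepsilon)$ is continuously differentiable in $(\mu,\lambda)$ up to $\lambda=0$, where its $\lambda$-derivative is $F''(\mu)/2$. In particular,
$$
\ell_y=\Lambda_y(0)+\tfrac\lambda2\{\Lambda_y''(0)+\Lambda_y'(0)^2\}+o(\lambda). \tag{A1}
$$

**Reduction to two steps.** In each proof, Step 1 establishes
$$
r''(x_1)r'''(x_2)=r''(x_2)r'''(x_1)\qquad\text{for all }x_1,x_2. \tag{A2}
$$
If $r''\not\equiv0$, this gives $r'''=cr''$ for a constant $c$, so that $r''$ never vanishes and
$$
r''=cr'+d \tag{A3}
$$
for a constant $d$. If $r''\equiv0$, we take $c=d=0$. Step 2 shows that $d=0$, and hence $r'(x)=\gamma e^{cx}$.

These two steps, for every pair of outcomes, imply (7). Indeed, fix an outcome $y_0$ and let $r_y$ be the log-likelihood ratio of an outcome $y$ to $y_0$. Each of $r_y'$, $r'_{y'}$ and $r'_y-r'_{y'}$ is a multiple of a single exponential. Distinct exponentials are linearly independent, so all nonzero $r_y'$ have the same exponent $c$. Integration gives (7), with $\psi(\eta)=\eta$ when $c=0$ or when every $r_y'$ vanishes.

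**Notation for Step 2.** Suppose that $d\ne0$. By interchanging the labels 0 and 1, we may assume $d<0$. The function $r'$ is strictly monotone and its range contains a half-line. Choose $\xi_1,\xi_2$ with $r'(\xi_2)=2r'(\xi_1)\ne0$, and put
$$
\Delta_t(u)=2r(\xi_1+u)-r(\xi_2+t+u).
$$
Then
$$
\Delta_t''=c\Delta_t'+d,\qquad\Delta_0'(0)=0,\qquad\Delta_0''(0)=d. \tag{A4}
$$
At three positions with intercepts $(\xi_1,\xi_1,\xi_2+t)$, changing the responses from $(0,0,1)$ to $(1,1,0)$ adds $\Delta_t$ to $\Lambda_y$.

### A.4 Proof of Theorem 3

Assume (d). If $\psi(\eta)=\eta$, the model has the form (4) with $s_i=\sum_jT(y_{ij})$. If $\psi(\eta)=e^{c\eta}$, it has the form (4) in the variables $e^{cu_i}$, with $s_i=\sum_jT(y_{ij})e^{c\beta_j}$. The required conditional means are finite, because $p(y\mid\cdot)$ is bounded and $\varepsilon$ has a finite moment generating function. Theorem 2 gives (c). The implications (c) ⇒ (b) ⇒ (a) are immediate.

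Now assume (a). Hold the responses in clusters $2,\dots,n$ fixed, let $y$ denote those in the first cluster, and let $u_y$ be the first coordinate of a maximizer. Evaluating the criterion for $y'$ at the maximizer for $y$ cancels the penalty. By (2) and the independence of the clusters,
$$
\Lambda_{y'}(u_y)-\Lambda_y(u_y)\le\ell_{y'}-\ell_y+k(y')-k(y). \tag{A5}
$$
At $\beta=0$, permuting the entries of $y$ changes neither $\Lambda_y$ nor $\ell_y$. Since $k$ is free of $\theta$, it is invariant under these permutations.

**Step 1.** Fix $x_1,x_2,\mu$ and $\lambda>0$. Take $y=(1,0,0,1,0,0)$, and obtain $\beta$ by adding $\mu$ to all $m$ entries of
$$
(x_1,\ x_1+\delta,\ x_1-\delta,\ x_2,\ x_2+\delta,\ x_2-\delta).
$$
Let $G_i(\mu,\lambda)=\mathrm E_y\,r'(x_i+\mu+u)$, evaluated at $\delta=0$, and put $z_i=x_i+\mu+u_y$. Apply (A5) to the two vectors $y'$ obtained by moving the 1 within the $i$th triple. Expanding the right side as $\delta\downarrow0$ gives
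$$
r(z_i+\delta)-r(z_i)\le\delta G_i+o(\delta),\qquad r(z_i-\delta)-r(z_i)\le-\delta G_i+o(\delta).
$$
On $[z_i-\delta,z_i+\delta]$, the minimum of $r'$ is therefore at most $G_i+o(1)$, and its maximum is at least $G_i-o(1)$. By continuity, there are points $\zeta_i$ with
$$
|\zeta_i-z_i|\le\delta,\qquad r'(\zeta_i)\to G_i. \tag{A6}
$$
Along a subsequence, $\mu+u_y$ converges in $[-\infty,\infty]$. By (A6) and R2, the point $(G_1,G_2)$ lies on the curve
$$
\{(r'(x_1+s),\,r'(x_2+s)):s\in\mathbb R\}
$$
or is one of its two limit points at infinity. This set is free of $(\mu,\lambda)$ and has Lebesgue measure zero. By the inverse function theorem, the Jacobian determinant of $(\mu,\lambda)\mapsto(G_1,G_2)$ vanishes for $\lambda>0$, and by continuity it vanishes at $(0,0)$.

Let $L=e^{\Lambda_y}$ at $\mu=\delta=0$. Then
$$
G_i=\frac{\mathrm E\{L(\mu+\sqrt\lambda\varepsilon)\,r'(x_i+\mu+\sqrt\lambda\varepsilon)\}}{\mathrm EL(\mu+\sqrt\lambda\varepsilon)},
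$$
and at $(0,0)$,
$$
\partial_\mu G_i=r''(x_i),\qquad\partial_\lambda G_i=\tfrac12r'''(x_i)+\frac{L'(0)}{L(0)}r''(x_i).
$$
The vanishing of the determinant is (A2).

**Step 2.** Suppose that $d\ne0$. Take
$$
\beta=(0,0,1,1,\xi_1,\xi_1,\xi_2),\qquad y=(1,0,1,0,0,0,1),\qquad y'=(1,0,1,0,1,1,0),
$$
and let $\lambda\downarrow0$. Put $D(u)=r(1+u)-r(u)$. Exchanging entries 1 and 4 of $y$ adds $D$ to $\Lambda_y$, and exchanging entries 2 and 3 adds $-D$. Hence (A5) and (A1) give
$$
D(u_y)=D(0)+O(\lambda).
$$
Since $D'$ is continuous and never zero, $u_y=O(\lambda)$. In the same way, $u_{y'}=O(\lambda)$.

We have $\Lambda_{y'}-\Lambda_y=\Delta_0$. Applying (A5) in both directions gives
$$
\Delta_0(u_y)\le\ell_{y'}-\ell_y+k(y')-k(y)\le\Delta_0(u_{y'}).
$$
By (A4), both outer terms equal $\Delta_0(0)+O(\lambda^2)$. By (A1) and (A4), the middle term equals
$$
\Delta_0(0)+k(y')-k(y)+\lambda d/2+o(\lambda).
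$$
This forces $k(y')=k(y)$ and then $d=0$, a contradiction. By Section A.3, statement (d) holds. ∎

### A.5 Proof of Corollary 4

Sufficiency follows from Theorem 2. For necessity, Theorem 3 gives (7), so it remains to exclude $r'(x)=\gamma e^{cx}$ with $\gamma c\ne0$.

Consider six responses with linear predictors $\beta_j+u$ for $j\le3$ and $\beta_j-u$ for $j\ge4$. Inequality (A5) holds for this design, and setting $\beta=0$ shows that $k$ is invariant under permutations within each triple. Take
$$
y=(1,0,0,1,0,0),\qquad\beta=(0,\delta,-\delta,0,\delta,-\delta).
$$
The argument for (A6) gives $\zeta_1=u_y+O(\delta)$ and $\zeta_2=-u_y+O(\delta)$ with
$$
e^{c\zeta_1}\to\mathrm E_ye^{cu},\qquad e^{c\zeta_2}\to\mathrm E_ye^{-cu},
$$
where the expectations are taken at $\delta=0$. Hence $\mathrm E_ye^{cu}\,\mathrm E_ye^{-cu}=1$. This contradicts the Cauchy–Schwarz inequality, which is strict because $u$ has a density given $y$. ∎

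### A.6 Proof of Theorem 5

Let $u_y$ be the maximizer. By the chain rule and the stationarity of $u_y$,
$$
\nabla_\theta M(\theta;y)=\big[\nabla_\theta\{\Lambda_y(u)+w_\theta(u)\}\big]_{u=u_y}. \tag{A7}
$$
Suppose that $\beta_j=\beta_{j'}=x$ and $(y_j,y_{j'})=(1,0)$, and let $y^*$ be obtained by exchanging these two entries. At this $\theta$, the vectors $y$ and $y^*$ have the same maximizer and the same predictive density. With $e_j$ denoting a coordinate vector, (A7) gives
$$
\nabla_\theta M(\theta;y)-\nabla_\theta M(\theta;y^*)=r'(x+u_y)(e_j-e_{j'}).
$$
Also $\partial(\ell_y-\ell_{y^*})/\partial\beta_j=\mathrm E_y\,r'(x+u)$. Thus the $j$th row of (8) gives
$$
\mathrm E_y\,r'(x+u)=a\,r'(x+u_y),\qquad a=A_{jj}(\theta)-A_{jj'}(\theta). \tag{A8}
$$
The factor $a$ is locally bounded in $\theta$ and does not depend on the other entries of $y$.

**Step 1.** Fix $x_1,x_2$ and $\lambda$, and take
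$$
\beta=(x_1,x_1,x_2,x_2,\ x_1+\delta,x_1,\ x_2+\delta,x_2),\qquad y=(1,0,1,0,1,0,1,0).
$$
Obtain $y^{(1)}$ by exchanging entries 5 and 6, and $y^{(2)}$ by exchanging entries 7 and 8. Define $2\times2$ matrices by
$$
N_{il}=\mathrm E_y\,r'(x_i+u)-\mathrm E_{y^{(l)}}r'(x_i+u),\qquad B_{il}=r'(x_i+u_y)-r'(x_i+u_{y^{(l)}}).
$$
Applying (A8) to positions $(1,2)$ and $(3,4)$ gives $N_{il}=a_iB_{il}$, where $a_1,a_2$ are bounded as $\delta\to0$.

At $\delta=0$ the three maximizers have a common value $u_0$. By differentiability, $u_y-u_{y^{(l)}}=\delta\omega_l+o(\delta)$ for some numbers $\omega_l$. So $B_{il}/\delta\to r''(x_i+u_0)\,\omega_l$, a matrix of rank at most one. It follows that $\det N=o(\delta^2)$.

On the other hand, $\Lambda_y-\Lambda_{y^{(l)}}=r(x_l+\delta+u)-r(x_l+u)$. Differentiating at $\delta=0$ gives
$$
N_{il}/\delta\to\mathrm{Cov}_y\{r'(x_i+u),\,r'(x_l+u)\}.
$$
This covariance matrix is therefore singular. The predictive density is positive on $\mathbb R$, so some nontrivial linear combination of $r'(x_1+\cdot)$ and $r'(x_2+\cdot)$ is constant. Differentiating it once and twice at $u=0$ gives (A2).

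**Step 2.** Suppose that $d\ne0$, with the notation of Section A.3. Fix $0<t_0<|\xi_1-\xi_2|$, and for $|t|\le t_0$ take
$$
\beta=(0,0,1,1,\ \xi_1,\xi_1,\xi_2+t,\ \xi_1,\xi_1,\xi_2+t),\qquad y^{00}=(1,0,1,0,\ 0,0,1,\ 0,0,1).
$$
Obtain $y^{10}$, $y^{01}$ and $y^{11}$ by changing the first, the second, or both of the triples to $(1,1,0)$. Then
$$
\Lambda_{y^{il}}=\Lambda_{y^{00}}+(i+l)\Delta_t. \tag{A9}
$$

*Location of the maximizer.* By (A3), $r'(1+u)=e^cr'(u)+\tau$, where $\tau=d\int_0^1e^{cs}ds\ne0$. Let $a_1,a_2$ be the factors in (A8) for positions $(1,2)$ and $(3,4)$. For every $y$ beginning with $(1,0,1,0)$,
$$
\mathrm E_y\,r'(u)=a_1r'(u_y),\qquad e^ca_1r'(u_y)+\tau=a_2\{e^cr'(u_y)+\tau\}. \tag{A10}
$$
Exchanging entries 5 and 7 of $y^{00}$ multiplies the predictive density by a strictly monotone function, since $\xi_1\ne\xi_2+t$. As $r'$ is strictly monotone, this changes $\mathrm E_y\,r'(u)$. By the first equation in (A10), $r'(u_y)$ takes at least two values over such $y$. The second equation then gives $a_1=a_2=1$.

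Hence, for $y=y^{00}$ and $\lambda\downarrow0$,
$$
r'(u_y)=\mathrm E_y\,r'(u)=r'(0)+O(\lambda).
$$
Since $r''$ never vanishes, $u_{y^{00}}=O(\lambda)$ uniformly in $|t|\le t_0$.

*Four responses with one maximizer.* The function $t\mapsto\Delta_t'(0)$ vanishes at 0 and has a nowhere vanishing derivative. For small $\lambda$, the continuous function $t\mapsto\Delta_t'(u_{y^{00}})$ therefore has opposite signs at $\pm t_0$. Let $t_\lambda$ be a zero. Then $\Delta'_{t_\lambda}(0)=O(\lambda)$, so $t_\lambda=O(\lambda)$.

By (A4), $\Delta_t''=d<0$ at every critical point of $\Delta_t$. A critical point is thus unique and is the global maximizer. By (A9), all four vectors $y^{il}$ have the same maximizer when $t=t_\lambda$.

The combination $\Lambda_{y^{11}}-\Lambda_{y^{10}}-\Lambda_{y^{01}}+\Lambda_{y^{00}}$ vanishes for all $\beta\in\mathbb R^m$ and all $u$. By (A7), the same combination of the gradients $\nabla_\theta M$ vanishes at $t=t_\lambda$. By (8), so does the same combination of the scores. Put $\sigma=\sqrt\lambda$ and
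$$
\Phi(t,\sigma)=\ell_{y^{11}}-\ell_{y^{10}}-\ell_{y^{01}}+\ell_{y^{00}}.
$$
The $\lambda$-component of the score identity gives
$$
\partial_\sigma\Phi(t_\lambda,\sigma)=0\qquad\text{for all small }\sigma>0. \tag{A11}
$$

*The contradiction.* By R1 and the finiteness of all moments of $\varepsilon$, the function $\Phi$ is smooth near $(t,\sigma)=(0,0)$, and its Taylor coefficients may be computed under the expectation. Let $L=e^{\Lambda_{y^{00}}}$ and let $\varepsilon'$ be an independent copy of $\varepsilon$. By (A9),
$$
e^\Phi-1=\frac{\mathrm E\big[L(\sigma\varepsilon)L(\sigma\varepsilon')\{e^{\Delta_t(\sigma\varepsilon)}-e^{\Delta_t(\sigma\varepsilon')}\}^2\big]}{2\big[\mathrm E\,L(\sigma\varepsilon)e^{\Delta_t(\sigma\varepsilon)}\big]^2}.
$$
By (A4), the Taylor expansion in $(t,\sigma)$ of the difference in braces begins in degree two, and its $\sigma^2$ coefficient is $e^{\Delta_0(0)}d(\varepsilon^2-\varepsilon'^2)/2$. So the expansion of $\Phi$ begins in degree four, and its $\sigma^4$ coefficient is $d^2\,\mathrm{Var}(\varepsilon^2)/4$. Since $t_\lambda=O(\sigma^2)$,
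$$
\partial_\sigma\Phi(t_\lambda,\sigma)=d^2\,\mathrm{Var}(\varepsilon^2)\,\sigma^3+O(\sigma^4).
$$
This is positive for small $\sigma>0$, which contradicts (A11). Hence $d=0$, and Section A.3 gives (7). The first paragraph of Section A.4, which does not use R2, then provides an exact scale. ∎
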